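# Sharp Simple Regret for Stochastic Contextual Logistic Bandits via Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic contextual logistic bandits, Liu et al. (2026a) proved simple regret $\tilde{\mathcal O}(d/\sqrt T)$ for a deterministic algorithm and $\tilde{\mathcal O}(d^{3/2}/\sqrt T)$ for a randomized one. We give an algorithm whose leading term is, on every instance, within a universal constant of the Gaussian width of the best exploration design. With at most $K$ actions per context, this term is at most of order

$$\sqrt{v_*\big(d\min\{d,\log K\}+\min\{d,K\}\log(1/\delta)\big)/T},$$

where $v_*$ is the average reward variance of the optimal action and $\delta$ is the failure probability. It contains no $\log T$ and no factor depending on the parameter norm, and we prove a lower bound that matches it up to a universal constant. On star-shaped action sets with optimal variance $v$, the same algorithm replaces $\sqrt v$ by $v\log(1/v)$, which is again tight. Finally, a Thompson sampling variant attains the optimal expected leading term $\sqrt{v_*d\min\{d,\log K\}/T}$ with three linear optimizations over the action set per round.

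## 1 Introduction

This paper concerns pure exploration in contextual bandits with binary rewards. For $T$ rounds, a learner sees an independent random context, picks one of the $d$-dimensional feature vectors that the context offers, and observes a reward drawn from a logistic model. It then commits to a policy. Its simple regret is the expected reward that this policy loses on a fresh context.

Our starting point is Theorem 2 of Liu et al. (2026a). It bounds the simple regret of their algorithm MULog by $d\sqrt{\log(T/\delta)/T}+\mathrm{poly}(d,\kappa,\log(T/\delta))/T$, where $\kappa$ is exponential in the norm bound $S$. In the formal statement, the first term carries a polynomial in $S$ and the second carries $\kappa^3$. Their randomized algorithm THATS loses another $\sqrt d$ in the first term.

Better leading terms are known in several settings.

- Online-to-batch conversion of optimistic algorithms (Abeille et al., 2021; Lee et al., 2024) gives $\tilde{\mathcal O}(d\sqrt{v_*/T}+\kappa d^2/T)$.
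- For a fixed action set, Liu et al. (2026b) prove $\tilde{\mathcal O}(d\sqrt{v_*/T})$ for MULog, $\tilde{\mathcal O}(d^{3/2}\sqrt{v_*/T})$ for THATS, and a lower bound $\Omega(d\sqrt{v_*/T})$. They observe experimentally that informative suboptimal actions can make the problem easier.
- With finitely many actions per context, Jun et al. (2021) obtain cumulative regret $\tilde{\mathcal O}(\sqrt{dT})$ under a minimum eigenvalue assumption. Bae and Lee (2026) remove the assumption and obtain $\tilde{\mathcal O}(\kappa\sqrt{dT})$.

We prove an instance-dependent bound (Theorem 1) that credits the learner for informative actions and for information shared between contexts. It needs no eigenvalue assumption and keeps the lower-order term $\tilde{\mathcal O}(\kappa d^2/T)$. Corollary 1 and Theorem 3 then determine the minimax leading term up to universal constants, jointly in $d,K,\delta$ and $v_*$. They also show that the rate $d\sqrt{v_*/T}$ can be too large by a factor exponential in $S$ on star-shaped action sets, which include all convex sets containing the origin. Theorem 2 removes the extra $\sqrt d$ from the randomized guarantee. Its algorithm uses no confidence sets and reaches the actions only through linear optimization, which addresses both computational questions left open by Liu et al. (2026a).

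The analysis has three main ingredients. First, we use the Gaussian width itself as a potential, and lower bound its decrease under a rank-one update. Second, two trace inequalities compare this decrease with that of an arbitrary design, and with the minimax rate when actions are randomized. Third, a short sequence of refits reduces the bias of the logistic estimator to a constant in the Hessian norm.

## 2 Preliminaries

### 2.1 Notation

Throughout, $g\sim\mathcal N(0,I_d)$ and $\|x\|_V=\sqrt{x^\top Vx}$. For a real random variable, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The letters $C,c$ denote positive universal constants that may change from line to line. Set-valued maps and tie-breaking rules are taken to be measurable.

### 2.2 Problem Setup

We identify actions with their features. A context $s\in\mathcal S$ offers a nonempty compact set $\mathcal X(s)\subset\mathbb R^d$ with at most $K$ elements, where $2\le K\le\infty$. In round $t$, the context $s_t$ is drawn independently from an unknown distribution $\nu$. The learner plays $x_t\in\mathcal X(s_t)$ and observes $X_t\sim\mathrm{Ber}(\mu(x_t^\top\theta_*))$, where $\mu(z)=1/(1+e^{-z})$. With $h_s(\theta)=\max_{x\in\mathcal X(s)}x^\top\theta$, the simple regret of a policy $\hat\pi$ is

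$$\mathfrak R(\hat\pi)=\int\big[\mu(h_s(\theta_*))-\mu(\hat\pi(s)^\top\theta_*)\big]\nu(ds).$$

We make the same two assumptions as Liu et al. (2026a).

**Assumption 1.** *Every action satisfies $\|x\|\le1$.*

**Assumption 2.** *The learner is given $S$ with $\|\theta_*\|\le S$.*

Let $\kappa=1/\dot\mu(S)$. This agrees with their definition once the largest feature norm is scaled to one. Fix $\delta\in(0,1/4]$ and put

$$v(s)=\dot\mu(h_s(\theta_*)),\qquad v_*=\int v\,d\nu,\qquad k=\min\{d,\log_2K\},\qquad r=\min\{d,K\},$$

$$L=\log(T/\delta),\qquad p=\log(2/\delta),\qquad |z|_s=\max_{x\in\mathcal X(s)}|x^\top z|,\qquad \sigma(s,V)=\max_{x\in\mathcal X(s)}\|x\|_{V^{-1}}.$$

### 2.3 Logistic Regression and Gaussian Width

For a set $\mathcal D$ of rounds, a center $\theta_\circ$ and a matrix $R\succ0$, we use the loss

$$\mathcal L(\theta)=\tfrac12\|\theta-\theta_\circ\|_R^2+\sum_{t\in\mathcal D}\big[\log(1+e^{x_t^\top\theta})-X_tx_t^\top\theta\big].\tag{1}$$

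Since $|\ddot\mu|\le\dot\mu$, we have the self-concordance bound

$$\dot\mu(z')\le e^{|z-z'|}\dot\mu(z).\tag{2}$$

The *width* of a seminorm $N$ under $V\succ0$ is

$$W_p(N,V)=\|N(V^{-1/2}g)\|_p .$$

It is nonincreasing in $V$ (Lemma 7). For singular $V$, we define it as the limit of $W_p(N,V+aI)$ as $a\downarrow0$.

A *design* $\pi$ assigns to each context $s$ a distribution on $\mathcal X(s)$. For $\eta\in(0,1]$, let $\mathcal X_\eta(s)=\{x\in\mathcal X(s):x^\top\theta_*\ge h_s(\theta_*)-\eta\}$. For $G\subseteq\mathcal S$, define

$$N_{G,\eta}(z)=\int_Gv(s)\max_{x,x'\in\mathcal X_\eta(s)}(x-x')^\top z\;\nu(ds),\qquad H_{G,\pi}=\int_G\mathbb E_{x\sim\pi(s)}\big[\dot\mu(x^\top\theta_*)xx^\top\big]\nu(ds).$$

The seminorm measures the cost of an estimation error $z$, and the matrix is the Fisher information of one round. Our complexity measure is

$$\Gamma_\eta(\omega)=\sup_{G:\ \nu(G^c)\le\omega}\ \inf_\pi\ W_p(N_{G,\eta},H_{G,\pi}).$$

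The supremum keeps the benchmark from relying on very rare contexts, and it has little effect for small $\omega$. Indeed, if $H_{\mathcal S,\pi}\succeq\omega I$, then $H_{G,\pi}\succeq H_{\mathcal S,\pi}/2$, so $\Gamma_\eta(\omega)\le\sqrt2\,W_p(N_{\mathcal S,\eta},H_{\mathcal S,\pi})$.

## 3 Algorithms and Results

Both algorithms follow one template and differ in two action rules. For large universal constants $C_1,C_2$, set

$$\gamma=C_1dL^3,\qquad\epsilon=\frac1{C_2\gamma L},\qquad J=\lceil\log_2\gamma\rceil,\qquad n_0=\Big\lfloor\frac T{2J+2}\Big\rfloor,\qquad n=\Big\lfloor\frac T4\Big\rfloor.$$

**Algorithm 1 (template).** Start from $\theta_0=0$ and $R_0=LI$. For each epoch $j=0,\dots,J+1$:

1. Set $V=R_j$, $\mathcal D_j=\emptyset$ and $\mathcal K_j=\{x:\|x\|^2_{R_i^{-1}}\le\epsilon\text{ for all }1\le i\le j\}$.
2. If $j\le J$, play $n_0$ rounds by the *covering rule*. Whenever $x_t\in\mathcal K_j$, add $t$ to $\mathcal D_j$ and add $x_tx_t^\top/\kappa$ to $V$.
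3. If $j=J+1$, play $n$ rounds by the *main rule*. Whenever $x_t\in\mathcal K_j$, add $t$ to $\mathcal D_j$ and add $\dot\mu(x_t^\top\theta_1)x_tx_t^\top$ to $V$.
4. Let $\theta_{j+1}$ minimize (1) for $(\mathcal D_j,\theta_j,R_j)$, over $\|\theta\|\le S$ if $j=0$ and over $\mathbb R^d$ otherwise. Set $R_{j+1}=V/16$.

Return the policy $\hat\pi$ that is greedy for $\hat\theta=\theta_{J+2}$. Unused rounds are ignored.

Epoch $0$ produces a pilot estimate $\theta_1$, which is the only way rewards influence actions. Epochs $1,\dots,J$ reduce the bias of the estimate. The last epoch, which we call the *main epoch*, determines the leading term. We number its rounds $1,\dots,n$ and write $V_1,\dots,V_{n+1}$ for its matrices.

The following quantities are known when the main epoch starts:

$$R=R_{J+1},\qquad G=\{s:\mathcal X(s)\subseteq\mathcal K_{J+1}\},\qquad\hat v(s)=\dot\mu(h_s(\theta_1)),\qquad\Delta_s(x)=h_s(\theta_1)-x^\top\theta_1,$$

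$$\rho(s)=\sqrt\gamma\,\big(\sigma(s,R_1)+2\sigma(s,R)\big),\qquad\mathcal X^\circ(s)=\{x\in\mathcal X(s):\Delta_s(x)\le2\rho(s)\},$$

$$N_s(z)=\mathbf 1\{s\in G\}\,\hat v(s)\max_{x,x'\in\mathcal X^\circ(s)}(x-x')^\top z.$$

### 3.1 Direct Width Minimization: A Deterministic Algorithm

The next lemma quantifies how much one observation reduces a Gaussian average. In the main epoch, it replaces the elliptical potential lemma.

**Lemma 1** (Decreasing Width Lemma). *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex and of polynomial growth, with $\Psi(0)=0$. Then $M=\mathbb E[\nabla\Psi(g)g^\top]$ is symmetric positive semidefinite, and $\operatorname{tr}M\ge\mathbb E\Psi(g)\ge0$. Define*

$$D(y)=\tfrac1{30}\big(y^\top My-e^{-3L}\|y\|^2\,\mathbb E\Psi(3g)\big)_+ .$$

*If $\|y\|^2\le1/(3L)$, then*

$$\mathbb E\Psi\big((I+yy^\top)^{-1/2}g\big)\le\mathbb E\Psi(g)-D(y)\qquad\text{and}\qquad D(y)\le3L\|y\|^2\,\mathbb E\Psi(g).$$

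**MinWidth.** The covering rule plays $\arg\max_{x\in\mathcal X(s_t)}\|x\|_{V^{-1}}$. Just before the main epoch, the algorithm spends $n$ rounds recording contexts and ignoring rewards. Let $\hat N$ be the average of $N_s$ over these contexts. With $F_t(z)=\hat N(V_t^{-1/2}z)$, the main rule is

$$x_t\in\arg\max_{x\in\mathcal X(s_t)}\dot\mu(x^\top\theta_1)\,x^\top V_t^{-1/2}\bar M_tV_t^{-1/2}x,\qquad\bar M_t=\frac{\mathbb E[F_t(g)^{p-1}\nabla F_t(g)g^\top]}{\mathbb E[F_t(g)^p]}.\tag{3}$$

If $\hat N\equiv0$, any fixed rule may be used. The matrix $\bar M_t$ may be replaced by an approximation within $1/T$ in operator norm.

**Theorem 1** (MinWidth Simple Regret Bound). *There is a universal constant $\mathfrak c$ with the following property. Let Assumptions 1 and 2 hold, and put $\omega=\mathfrak c\,\kappa d^2L^7/T$. With probability at least $1-\delta$, MinWidth satisfies*

$$\mathfrak R(\hat\pi)\le\inf_{0<\eta\le1}\Big\{\mathfrak c\,\frac{\Gamma_\eta(\omega)}{\sqrt T}+\frac\omega\eta\Big\}.$$

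Call a set *star-shaped* if it contains $ax$ for every element $x$ and every $a\in[0,1]$.

**Corollary 1.** *With probability at least $1-\delta$, MinWidth satisfies*

$$\mathfrak R(\hat\pi)\le C\sqrt{\frac{v_*\,(dk+r\log(1/\delta))}T}+\omega .$$

*If every $\mathcal X(s)$ is star-shaped, then $v_*$ may be replaced by $\int v(s)^2\log^2(1/v(s))\,\nu(ds)$.*

Since $v_*\le1/4$ and $k,r\le d$, this implies the bound in Theorem 2 of Liu et al. (2026a). For finite $K$, Monte Carlo evaluation of $\bar M_t$ gives a running time polynomial in $T,d,K$ and $1/\delta$ (Appendix D.3).

### 3.2 A Randomized Algorithm

**PilotTS.** The covering rule is the SimpleLinTS rule of Liu et al. (2026a): draw $z\sim\mathcal N(0,V^{-1})$ and maximize $|x^\top z|$. The main rule draws independent vectors $z_t'\sim\mathcal N(0,R^{-1})$ and $z_t\sim\mathcal N(0,V_t^{-1})$, and plays

$$x_t\in\arg\max_{x\in\mathcal X(s_t)}x^\top(\lambda_t\theta_1+z_t),\qquad\lambda_t=4|z_t'|_{s_t}.\tag{4}$$

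The multiplier $\lambda_t$ tends to keep the chosen logit within a constant of the best one. The action then has about the right variance, although the objective in (4) is linear. Each round needs at most three linear optimizations over $\mathcal X(s_t)$, and the whole run needs $J+2$ convex regressions.

**Theorem 2** (PilotTS Simple Regret Bound). *Let Assumptions 1 and 2 hold, and let $\omega$ be as in Theorem 1. For each $\delta'\in[\delta,1/4]$, with probability at least $1-\delta'$, PilotTS satisfies*

$$\mathfrak R(\hat\pi)\le C\sqrt{v_*dk\log(1/\delta')/T}+k\omega.$$

*For $T\ge4$ and $\delta=1/T$, it satisfies $\mathbb E\,\mathfrak R(\hat\pi)\le C\sqrt{v_*dk/T}+2k\omega$.*

### 3.3 Lower Bounds

**Theorem 3.** *Let $d,K\ge2$, $v\in(0,1/4]$, $\delta\le1/10$, $S\ge2+2\log(1/v)$ and $T\ge d^2\log(1/\delta)/v$. For every algorithm, there is an instance satisfying Assumptions 1 and 2, with at most $K$ actions per context and $v(s)\in[v/e^2,v]$ for all $s$, on which*

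$$\mathfrak R(\hat\pi)\ge c\sqrt{v\,(dk+r\log(1/\delta))/T}$$

*with probability greater than $\delta$. There is also such an instance with $\mathbb E\,\mathfrak R(\hat\pi)\ge c\sqrt{vdk/T}$. For $K=\infty$, both statements hold within the class of star-shaped action sets, with $v^2\log^2(1/v)$ in place of $v$ under the square root.*

Thus both leading terms in Corollary 1, and the expected leading term in Theorem 2, are minimax optimal up to universal constants.

## 4 Conclusions

Using Gaussian width as a potential gives an instance-dependent simple regret bound, the minimax leading term, and a randomized algorithm with optimal expected leading term. Several questions remain. We have not optimized the lower-order terms, and that of PilotTS has an extra factor $k$. Its dependence on $\delta$ is also weaker than that of MinWidth. Finally, $\Gamma_\eta$ benchmarks against fixed designs, and we do not claim that it is a lower bound for adaptive algorithms on every instance.

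## A More Related Work

Gaussian width was used as a design criterion for linear bandits by Katz-Samuels et al. (2020), Wagenmaker et al. (2021) and Maiti et al. (2026). Our $\Gamma_\eta$ adapts that criterion to random contexts and logistic rewards. Li et al. (2022) give instance-dependent PAC bounds for contextual bandits, including the linear case. Mason et al. (2022) obtain variance-dependent logistic regret bounds that scale with $\sqrt{d\log K}$ on a fixed finite action set.

The closest result to Theorem 2 is that of Gopalan (2027), who obtains cumulative regret $O(d\sqrt T)$ for linear bandits on a compact action set with one oracle call per round. That analysis also uses Gaussian comparison and avoids the elliptical potential sum. Theorem 2 concerns logistic rewards and random action sets, and its bound adapts to $v_*$ and $K$.

Several of our steps adapt known ideas. Lemma 2 combines the decreasing uncertainty argument of Zanette et al. (2021) and Liu et al. (2026a) with the elliptical potential (Abbasi-Yadkori et al., 2011). Self-concordant analysis comes from Bach (2010) and Faury et al. (2020). Linearizing the estimator under a leverage condition follows Jun et al. (2021). Pilot estimates and leverage thresholds are used by Sawarni et al. (2024) and Bae and Lee (2026). Mixing a global design with per-context designs appears in Ruan et al. (2021). The trace argument in Appendix E is in the spirit of Russo and Van Roy (2016). The first construction in Appendix F is a block version of the shifted hypercube of Liu et al. (2026b).

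## B Analysis of the Template

We choose $C_1$, then $C_2$, then $\mathfrak c$ sufficiently large. If $\omega\ge1$, the upper bounds are trivial, so assume $\omega<1$. Then $d,\gamma,\kappa\le T$, $S\le L$, $2\le p\le L$, $J\le3L$, $n_0\ge cT/L$ and $n\ge cT$.

Call an event *likely* if it fails with probability at most $e^{-2L}=\delta^2/T^2$. We use at most $4T$ likely events, so they hold together with probability at least $1-\delta/2$.

Write $v_t=\dot\mu(x_t^\top\theta_*)$, $\xi_t=X_t-\mu(x_t^\top\theta_*)$ and $H_j=R_j+\sum_{t\in\mathcal D_j}v_tx_tx_t^\top$. Since $v_t\ge1/\kappa$,

$$H_j\succeq16R_{j+1}\qquad(0\le j\le J).\tag{5}$$

Let $\mathcal G$ be generated by all contexts, all internal randomness and the rewards of epoch $0$. The actions, the sets $\mathcal D_j$, the matrices and the seminorms above are all $\mathcal G$-measurable. Given $\mathcal G$, the rewards after epoch $0$ are independent Bernoulli variables with variances $v_t$.

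### B.1 Coverage

Let $\alpha=1$ for MinWidth and $\alpha=k$ for PilotTS.

**Lemma 2.** *Put $\tau=C\alpha\kappa dL^2/T$. On $J+1$ likely events,*

$$\nu(G^c)\le(J+1)\tau/\epsilon\qquad\text{and}\qquad\int_G\sigma(s,R)\rho(s)\,\nu(ds)\le3\sqrt\gamma\,\tau.$$

*Proof.* Given the past and $s_t=s$, the covering rule satisfies $\mathbb E\|x_t\|^2_{V^{-1}}\ge c\,\sigma(s,V)^2/\alpha$. This is immediate for MinWidth. For PilotTS, Lemma 7(c) and Cauchy–Schwarz give

$$\sqrt{2/\pi}\,\sigma(s,V)\le\mathbb E|x_t^\top z|\le\big(Ck\,\mathbb E\|x_t\|_{V^{-1}}^2\big)^{1/2}.$$

Fix $j\le J$ and let $\mathcal S_j=\{s:\mathcal X(s)\subseteq\mathcal K_j\}$. In epoch $j$, let $Y_t=\mathbf 1\{t\in\mathcal D_j\}\|x_t\|^2_{V^{-1}}/\kappa\in[0,1]$, with $V$ the current matrix. Each round multiplies $\det V$ by $1+Y_t$, and $V\preceq(1+n_0)R_j$ throughout. Hence $\sum Y_t\le2d\log(1+n_0)$.

Let $\bar Y_t$ be the mean of $Y_t$ given the past. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum(\bar Y_t/2-Y_t)$ is a supermartingale. So it is likely that $\sum\bar Y_t\le2\sum Y_t+4L\le CdL$.

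Since $V\preceq16R_{j+1}$ throughout the epoch, $\bar Y_t\ge\frac c{\alpha\kappa}\int_{\mathcal S_j}\sigma(s,R_{j+1})^2d\nu$. Therefore

$$\int_{\mathcal S_j}\sigma(s,R_{j+1})^2\,d\nu\le\tau .$$

Markov's inequality gives $\nu(\mathcal S_j\setminus\mathcal S_{j+1})\le\tau/\epsilon$. Since $\mathcal S_0=\mathcal S$ and $\mathcal S_{J+1}=G$, summing proves the first claim. The cases $j=0$ and $j=J$, with Cauchy–Schwarz, prove the second. $\square$

For $\mathfrak c$ large, every error of size $CL\tau/\epsilon$ below is at most $\alpha\omega$.

### B.2 Estimation

**Lemma 3.** *In (1), suppose $\|x_t\|^2_{R^{-1}}\le\epsilon$ for all $t\in\mathcal D$. Put $H=\nabla^2\mathcal L(\theta_*)$, $z_\circ=-H^{-1}\nabla\mathcal L(\theta_*)$, $a=\|z_\circ\|_H$ and $b=\max_{t\in\mathcal D}|x_t^\top z_\circ|$. If $\sqrt\epsilon\,a\le1/8$, the minimizer $\theta$ of $\mathcal L$ satisfies $\|\theta-\theta_*-z_\circ\|_H\le4ab$.*

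*Proof.* Suppose $\max_t|x_t^\top z|\le1$. Integrating (2) gives

$$\nabla\mathcal L(\theta_*+z)=H(z-z_\circ)+\sum_tq_tx_t,\qquad|q_t|\le v_t(x_t^\top z)^2.$$

By Cauchy–Schwarz,

$$\Big\|\sum_tq_tx_t\Big\|_{H^{-1}}\le\Big(\sum_tq_t^2/v_t\Big)^{1/2}\le\|z\|_H\max_t|x_t^\top z|.$$

If $ab=0$, this shows that $\theta_*+z_\circ$ is the minimizer. Otherwise, take $z$ with $\|z-z_\circ\|_H=4ab$. Since $b\le\sqrt\epsilon\,a\le1/8$, we have $\|z\|_H\le3a/2$ and $\max_t|x_t^\top z|\le3b/2\le1$. The remainder is then at most $9ab/4<4ab$. So $\nabla\mathcal L(\theta_*+z)^\top(z-z_\circ)>0$ on this ellipsoid, and convexity puts the minimizer inside it. $\square$

**Lemma 4.** *Define $\zeta_1=0$ and $\zeta_{j+1}=H_j^{-1}\big(R_j\zeta_j+\sum_{t\in\mathcal D_j}x_t\xi_t\big)$ for $1\le j\le J+1$. On at most $T+J+2$ likely events,*

$$\|\theta_1-\theta_*\|_{R_1}\le\sqrt\gamma,\qquad\|\hat\theta-\theta_*-\zeta_{J+2}\|_{H_{J+1}}\le3,\qquad\|\hat\theta-\theta_*\|_R\le2\sqrt\gamma.$$

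*Proof.* *The pilot.* The actions of epoch $0$ do not depend on rewards. By Lemma 8 and Markov's inequality at moment $2L$, it is likely that $\|\sum_{\mathcal D_0}x_t\xi_t\|_{H_0^{-1}}\le C\sqrt{d+L}$.

Let $\bar H$ be the average Hessian of the loss on the segment from $\theta_*$ to $\theta_1$. Both endpoints lie in the ball of radius $S$. Hence $\bar H\succeq16R_1\succeq R_0$, and (2) gives $\bar H\succeq H_0/(1+2S)$. Constrained optimality of $\theta_1$ gives $\|\theta_1-\theta_*\|^2_{\bar H}\le-\nabla\mathcal L(\theta_*)^\top(\theta_1-\theta_*)$. Thus

$$\|\theta_1-\theta_*\|_{\bar H}\le\sqrt L\,S+C\sqrt{(1+2S)(d+L)}\le\sqrt\gamma .$$

*The noise.* We claim that $\zeta_{j+1}=\sum_ta_t\xi_t$ with $\mathcal G$-measurable coefficients such that

$$\sum_tv_ta_ta_t^\top\preceq H_j^{-1},\qquad\|a_t\|_{H_j}^2\le\epsilon.\tag{6}$$

By induction and (5), the coefficients of $\zeta_j$ satisfy these bounds with $R_j$ in place of $H_j$. The covariance of $\zeta_{j+1}$ is therefore at most $H_j^{-1}(R_j+\sum_{\mathcal D_j}v_tx_tx_t^\top)H_j^{-1}=H_j^{-1}$. Also $\|H_j^{-1}R_ja\|_{H_j}\le\|a\|_{R_j}$ and $\|H_j^{-1}x_t\|_{H_j}\le\|x_t\|_{R_j^{-1}}$, which proves (6).

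By Lemma 8, each of the following events is likely:

$$\|\zeta_{j+1}\|_{H_j}\le\sqrt\gamma,\qquad|x_t^\top\zeta_{j+1}|\le C\sqrt{\epsilon L}\quad(t\in\mathcal D_j).$$

*The bias.* Let $\beta_j=\theta_j-\theta_*-\zeta_j$ and $b_j=\|\beta_j\|_{R_j}$, so that $b_1\le\sqrt\gamma$. Suppose $b_j\le\sqrt\gamma$. In epoch $j$, the vector of Lemma 3 is $z_\circ=\zeta_{j+1}+H_j^{-1}R_j\beta_j$, and its second summand has $H_j$-norm at most $b_j$. The lemma applies with $a\le2\sqrt\gamma$ and $b\le\sqrt\epsilon(C\sqrt L+b_j)$. For $C_2$ large, it gives

$$\|\beta_{j+1}\|_{H_j}\le b_j+8\sqrt{\gamma\epsilon}\,(C\sqrt L+b_j)\le2b_j+1.$$

For $j\le J$, (5) yields $b_{j+1}\le b_j/2+1/4\le\sqrt\gamma$. Hence $b_{J+1}\le2^{-J}\sqrt\gamma+1/2\le1$ and $\|\beta_{J+2}\|_{H_{J+1}}\le3$. The last claim follows from $H_{J+1}\succeq R$. $\square$

### B.3 From Regret to Width

Let $N=\int N_s\,\nu(ds)$. On $G$ we have $\rho(s)\le3\sqrt{\gamma\epsilon}\le1/2$. The pilot bound and (2) then give $\hat v(s)/v(s)\in[1/e,e]$ on $G$.

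**Lemma 5.** *On the events of Lemma 4,*

$$\mathfrak R(\hat\pi)\le\nu(G^c)+e^2N(\hat\theta-\theta_*).$$

*Moreover, fix a $\mathcal G$-measurable seminorm $N'$ and $p'\in[1,2L]$. Outside a further event of probability $e^{-p'}$,*

$$N'(\hat\theta-\theta_*)\le C\,W_{p'}(N',V_{n+1}).$$

*Proof.* Fix $s\in G$, let $x_*$ be optimal, and let $\hat x=\hat\pi(s)$. By Lemma 4, any two of $\theta_*,\theta_1,\hat\theta$ are within $\rho(s)$ of each other in $|\cdot|_s$. Hence $x_*,\hat x\in\mathcal X^\circ(s)$, and

$$0\le(x_*-\hat x)^\top\theta_*\le(\hat x-x_*)^\top(\hat\theta-\theta_*)\le1.$$

By (2), the slope of $\mu$ between the two logits is at most $e\,v(s)\le e^2\hat v(s)$. Integrating over $G$, and bounding the loss on $G^c$ by one, proves the first claim.

Every $t\in\mathcal D_{J+1}$ has $|x_t^\top(\theta_1-\theta_*)|\le1$, so $H_{J+1}\succeq V_{n+1}/e$. We bound $N'(\zeta_{J+2})$ by (6), Lemma 8 and Markov's inequality. Lemma 7(b) gives $N'(\beta_{J+2})\le CW_1(N',H_{J+1})$. $\square$

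## C Decreasing Width

*Proof of Lemma 1.* The matrix $M$ is the Hessian at zero of the smooth convex function $z\mapsto\mathbb E\Psi(z+g)$, so it is symmetric positive semidefinite. Convexity gives $\nabla\Psi(g)^\top g\ge\Psi(g)$, and hence the trace bound. By Jensen's inequality, $\Psi$ has nonnegative mean under every centered Gaussian.

For $y\ne0$, put $u=y/\|y\|$ and write $g=g_\perp+Zu$. Let $\psi(z)=\mathbb E\Psi(g_\perp+zu)$ and $f(a)=\mathbb E\psi(aZ)$. Both functions are convex, and $f\ge0$. The decrease to be bounded is $f(1)-f(a_0)$, where $a_0=(1+\|y\|^2)^{-1/2}$.

Integration by parts against the nonnegative measure $\psi''$ gives

$$f'(a)=\frac1{\sqrt{2\pi}}\int e^{-z^2/(2a^2)}\,\psi''(dz)\ge0,\qquad f'(1)=u^\top Mu.$$

For $a\in[a_0,1]$ and $t=e^{-z^2/2}$,

$$e^{-z^2/(2a^2)}\ge t^{1+1/(3L)}\ge e^{-2}\big(t-e^{-3L}\sqrt t\big).$$

The last inequality is clear when $t\ge e^{-6L}$, and otherwise its right side is negative. Thus $f'(a)\ge e^{-2}\big(f'(1)-e^{-3L}f'(\sqrt2)\big)$.

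Convexity, $f\ge0$ and Lemma 7(a) give $f'(\sqrt2)\le f(3)\le\mathbb E\Psi(3g)$. Since $1-a_0\ge\|y\|^2/4$ and $4e^2<30$, integrating over $[a_0,1]$ gives $f(1)-f(a_0)\ge D(y)$.

In particular, $D(y)\le f(1)=\mathbb E\Psi(g)$ when $\|y\|^2=1/(3L)$. The last claim follows because $D$ is homogeneous of degree two. $\square$

In what follows, $\mathbb E_t$ conditions on everything before round $t$ of the main epoch.

**Lemma 6.** *Let $B>0$, and let $w_t\ge0$ be a bounded process, with $w_t$ determined before round $t$. Suppose $w_{t+1}\le(1-\varrho_t)w_t$ with $0\le\varrho_t\le1/(2L)$. Suppose also that $\mathbb E_t\varrho_t\ge w_t^2/B$ whenever $w_t^2\ge B/n$. Then it is likely that $w_{n+1}\le e\sqrt{B/n}$.*

*Proof.* Put $U_t=w_t\mathbf 1\{w_t^2\ge B/n\}$, $P=2L$ and $u_t=\|U_t\|_P$. We have $U_{t+1}\le(1-\varrho_t)U_t$ and $(1-\varrho_t)^P\le1-P\varrho_t/2$. By Jensen's inequality,

$$u_{t+1}^P\le u_t^P-\frac P{2B}\mathbb EU_t^{P+2}\le u_t^P\exp\Big(-\frac{Pu_t^2}{2B}\Big).$$

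So $u_{t+1}^{-2}\ge u_t^{-2}+1/B$, and $u_{n+1}\le\sqrt{B/n}$. Markov's inequality finishes the proof. $\square$

## D Regret Analysis of MinWidth

### D.1 Proof of Theorem 1

**Estimating the seminorm.** Each $N_s$ satisfies $N_s(z)\le\sqrt\epsilon\|z\|_R$. Apply the multiplicative Chernoff bounds on a $1/T$-net of $\{\|z\|_R=1\}$ with at most $(3T)^d$ points. Extend to all $z$ by the Lipschitz bound and homogeneity. It is then likely that, for all $z$,

$$N(z)\le2\hat N(z)+\varsigma\|z\|_R,\qquad\hat N(z)\le2N(z)+\varsigma\|z\|_R,\qquad\varsigma=C\sqrt\epsilon\,dL/T.\tag{7}$$

**Competing with every design.** Let $\hat H_\pi$ be $H_{G,\pi}$ with $\theta_1$ in place of $\theta_*$, and put

$$w_t=W_p(\hat N,V_t),\qquad w=\inf_\pi W_p(\hat N,R+n\hat H_\pi).$$

We show that $w_{n+1}\le Cw$ is likely. We may assume $\hat N\not\equiv0$, so that $w>0$.

Apply Lemma 1 to $\Psi=F_t^p$. By homogeneity, $M=pw_t^p\bar M_t$, $\operatorname{tr}\bar M_t=1$ and $\mathbb E\Psi(3g)=3^pw_t^p$.

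Fix a design $\pi$ and let $A=V_t^{-1/2}(R+n\hat H_\pi)V_t^{-1/2}$. A subgradient of a seminorm satisfies $\nabla F_t(g)^\top z\le F_t(z)$ for all $z$. Hölder's inequality therefore gives

$$\operatorname{tr}(\bar M_tA^{-1/2})\le\frac{\mathbb E[F_t(g)^{p-1}F_t(A^{-1/2}g)]}{w_t^p}\le\frac{W_p(\hat N,R+n\hat H_\pi)}{w_t}.$$

In an eigenbasis of $A$, the diagonal of $\bar M_t$ is a probability vector. Jensen's inequality for $a\mapsto a^{-2}$ yields

$$\operatorname{tr}(\bar M_tA)\ge\big(\operatorname{tr}(\bar M_tA^{-1/2})\big)^{-2}\ge\frac{w_t^2}{W_p(\hat N,R+n\hat H_\pi)^2}.\tag{8}$$

Let $y=\mathbf 1\{s_t\in G\}\sqrt{\dot\mu(x_t^\top\theta_1)}\,V_t^{-1/2}x_t$. Then $\|y\|^2\le\epsilon$ and $V_{t+1}\succeq V_t^{1/2}(I+yy^\top)V_t^{1/2}$.

Rule (3) maximizes $y^\top\bar M_ty$ in each context of $G$, up to an approximation error $2\epsilon/T\le1/n$. It therefore does as well as $\pi$, up to that error. The part of $\operatorname{tr}(\bar M_tA)$ due to $R$ is at most one, since $R\preceq V_t$. Optimizing (8) over $\pi$, we obtain

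$$n\,\mathbb E_t[y^\top\bar M_ty]\ge w_t^2/w^2-2.$$

Set $\varrho_t=D(y)/(pw_t^p)$. Lemma 1 gives $w_{t+1}\le(1-p\varrho_t)^{1/p}w_t\le(1-\varrho_t)w_t$ and $\varrho_t\le3L\epsilon\le1/(2L)$. Since $3^pe^{-3L}\le1/n$,

$$\mathbb E_t\varrho_t\ge\frac{w_t^2/w^2-3}{30n}.$$

Lemma 6 applies with $B=60nw^2$, and gives $w_{n+1}\le Cw$.

**Passing to $\Gamma_\eta$.** Work on all the likely events above and fix $\eta$. If $s\in G$ and $\rho(s)\le\eta/4$, then $\mathcal X^\circ(s)\subseteq\mathcal X_\eta(s)$. For the other $s\in G$,

$$N_s(z)\le\sigma(s,R)\|z\|_R\le\frac{4\rho(s)\sigma(s,R)}\eta\|z\|_R.$$

Lemma 2 and (7) now give

$$\hat N(z)\le2e\,N_{G,\eta}(z)+\big(\varsigma+24\sqrt\gamma\,\tau/\eta\big)\|z\|_R.$$

We also have $\hat H_\pi\succeq H_{G,\pi}/e$, $\nu(G^c)\le\omega$ and $W_p(\|\cdot\|_R,R)\le\sqrt\gamma$. By Minkowski's inequality and monotonicity of the width,

$$w\le C\,\Gamma_\eta(\omega)/\sqrt T+\varsigma\sqrt\gamma+24\gamma\tau/\eta.$$

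Finally, combine (7) with Lemma 4, and with Lemma 5 for $N'=\hat N$ and $p'=p$. With probability at least $1-\delta$,

$$\mathfrak R(\hat\pi)\le\nu(G^c)+Cw+C\varsigma\sqrt\gamma\le C\,\frac{\Gamma_\eta(\omega)}{\sqrt T}+\frac{CL\tau}{\epsilon\eta}.$$

None of the events used depends on $\eta$, so the theorem follows. $\square$

### D.2 Proof of Corollary 1

Take $\eta=1$. Suppose every $x\in\mathcal X_1(s)$ has a *probe* $x'\in\mathcal X(s)$ with $\dot\mu(x'^\top\theta_*)x'x'^\top\succeq\iota(s)xx^\top$. Two choices are available.

- In general, $x'=x$ works with $\iota(s)=v(s)/e$.
- For star-shaped sets, note that $\dot\mu(z)\le e^{-|z|}$ gives $|x^\top\theta_*|\le1+\log(1/v(s))\le2\log(1/v(s))$. So $x'=x/(2\log(1/v(s)))$ works with $\iota(s)=\dot\mu(1)/(4\log^2(1/v(s)))$.

It suffices to prove $\Gamma_1(\omega)\le C\sqrt{Q(dk+rp)}$, where $Q=\int v^2/\iota\,d\nu$.

Fix any $G\subseteq\mathcal S$. For a design $\chi$ supported on the sets $\mathcal X_1(s)$, put $\Sigma_\chi=\int_G\iota(s)\,\mathbb E_{\chi(s)}[xx^\top]\,d\nu$. Playing the probes gives a design $\pi$ with $H_{G,\pi}\succeq\Sigma_\chi$. The matrices $\Sigma_\chi$ form a bounded convex set. We work in the sum of their ranges, which contains $\mathcal X_1(s)$ for almost every $s\in G$.

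Let $\Sigma_1$ maximize $\log\det$ over the closure of this set. First-order optimality gives $\operatorname{tr}(\Sigma_1^{-1}\Sigma_\chi)\le d$ for all $\chi$. Hence $\int_G\iota(s)\max_{x\in\mathcal X_1(s)}\|x\|^2_{\Sigma_1^{-1}}d\nu\le d$. Lemma 7(c) and Cauchy–Schwarz give

$$W_1(N_{G,1},\Sigma_1)\le C\sqrt{Qdk}.$$

The span of $\mathcal X_1(s)$ has dimension at most $r$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\chi(s)$ on $\mathcal X_1(s)$ with $\max_{x\in\mathcal X_1(s)}(x^\top z)^2\le r\,\mathbb E_{\chi(s)}(x^\top z)^2$ for all $z$. The resulting matrix $\Sigma_2$ satisfies

$$N_{G,1}(z)\le2\sqrt{Qr}\,\|z\|_{\Sigma_2}.$$

Mixing this design with one that approximates $\Sigma_1$ gives $\Sigma_\chi\succeq(\Sigma_1+\Sigma_2)/4$. Lemma 7(b) completes the proof. $\square$

### D.3 Computation

By Lemma 7(b), $\|F_t(g)\|_{4p}\le Cw_t$ and $\|\nabla F_t\|\le Cw_t$. So both integrands in (3) have second moment at most $C^pd\,w_t^{2p}$, while the denominator equals $w_t^p$. Since $C^p=\delta^{-O(1)}$, Chebyshev's inequality shows that $\mathrm{poly}(T,d,1/\delta)$ Gaussian samples make accuracy $1/T$ likely in each round. Each sample needs one pass over the recorded action sets.

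## E Regret Analysis of PilotTS (Theorem 2)

Condition on the history before the main epoch, assuming the bounds of Lemma 2 and the pilot bound of Lemma 4. The pairs $(s_t,\lambda_t)$ are then independent and identically distributed. Let $m(s)$ be the median of $|R^{-1/2}g|_s$, and define

$$\psi_{s,\lambda}(z)=\max_{x\in\mathcal X(s)}\{x^\top z-\lambda\Delta_s(x)\},\qquad a(s,\lambda)=\hat v(s)\,\mathbf 1\{s\in G,\ \lambda\ge4m(s)\},$$

$$\Phi(z)=\mathbb E_{s,\lambda}[a(s,\lambda)\psi_{s,\lambda}(z)],\qquad w_t=\mathbb E_g\Phi(V_t^{-1/2}g).$$

The function $\Phi$ is convex, with $\Phi(0)=0$ and $|\Phi(z)|\le\sqrt\epsilon\|z\|_R$.

**The potential controls the width.** For $x,x'\in\mathcal X^\circ(s)$,

$$(x-x')^\top z\le\psi_{s,\lambda}(z)+\psi_{s,\lambda}(-z)+4\lambda\rho(s).$$

Maximize over $x,x'$, multiply by $a$ and average. We have $\mathbb P(\lambda\ge4m(s)\mid s)\ge1/2$, and Lemma 7(c) gives $\mathbb E[\lambda\mid s]\le C\sqrt k\,\sigma(s,R)$. With Lemma 2, this yields

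$$W_1(N,V_{n+1})\le4w_{n+1}+C\sqrt{k\gamma}\,\tau.\tag{9}$$

**The potential decreases.** Apply Lemma 1 to $\Psi(z)=\Phi(V_t^{-1/2}z)$, for which $\mathbb E\Psi(3g)\le3\sqrt{\epsilon d}\le1$. Write $z_t=V_t^{-1/2}g$ and $a=a(s_t,\lambda_t)$. The action (4) is a subgradient of $\psi_{s_t,\lambda_t}$ at $z_t$, so

$$M=\mathbb E_t\big[a\,V_t^{-1/2}x_t\,g^\top\big].$$

Let $y=\mathbf 1\{a>0\}\sqrt{\dot\mu(x_t^\top\theta_1)}\,V_t^{-1/2}x_t$. As before, $\|y\|^2\le\epsilon$ and $V_{t+1}\succeq V_t^{1/2}(I+yy^\top)V_t^{1/2}$.

Put $\Delta=\Delta_{s_t}(x_t)$. By (2), $\dot\mu(x_t^\top\theta_1)\ge\hat v(s_t)e^{-\Delta}$. Comparing $x_t$ with an action that is greedy for $\theta_1$ gives $\lambda_t\Delta\le2|z_t|_{s_t}$. On $\{a>0\}$, we therefore have $2\Delta\le|z_t|_{s_t}/m(s_t)$, unless $\mathcal X(s_t)=\{0\}$, in which case $\Delta=0$. Since $V_t\succeq R$, Lemma 7(a,b) gives

$$\mathbb E_t[e^{2\Delta}\mid s_t,\lambda_t]\le C\qquad\text{on }\{a>0\}.$$

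Let $Z$ be the variable of Lemma 7(c) for the context $s_t$ and the matrix $M^{1/2}V_t^{-1/2}$. Two applications of Cauchy–Schwarz give

$$\begin{aligned}
\operatorname{tr}M^{3/2}&=\mathbb E_t\big[a\,g^\top M^{1/2}V_t^{-1/2}x_t\big]\le\mathbb E_t\big[\|M^{1/2}y\|\,\sqrt{ae^\Delta}\,Z\big]\\
&\le\big(\mathbb E_t[y^\top My]\big)^{1/2}\big(\mathbb E_t[ae^\Delta Z^2]\big)^{1/2}\le\big(\mathbb E_t[y^\top My]\big)^{1/2}(Cv_*k)^{1/2}.
\end{aligned}$$

On the other hand, $\operatorname{tr}M^{3/2}\ge(\operatorname{tr}M)^{3/2}/\sqrt d\ge w_t^{3/2}/\sqrt d$. With $B_0=Cv_*dk\ge1/T$, we conclude that

$$\mathbb E_tD(y)\ge\tfrac1{30}\big(w_t^3/B_0-e^{-3L}\big).$$

If $w_t^2\ge60B_0/n$, then $w_t^3/B_0\ge2T^{-2}\ge2e^{-3L}$, and the right side is at least $w_t^3/(60B_0)$. Take $\varrho_t=D(y)/w_t\le3L\epsilon$, with $\varrho_t=0$ if $w_t=0$. Lemma 6 applies with $B=60B_0$, so it is likely that $w_{n+1}\le C\sqrt{v_*dk/T}$.

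**Conclusion.** Apply Lemma 5 with $N'=N$ and $p'=\log(2/\delta')\le L$. Lemma 7(b) gives $W_{p'}\le C\sqrt{p'}\,W_1$. By (9), with probability at least $1-\delta'$,

$$\mathfrak R(\hat\pi)\le C\sqrt{v_*dkp'/T}+\nu(G^c)+C\sqrt{k\gamma L}\,\tau.$$

The last two terms are at most $CL\tau/\epsilon\le k\omega$. For the expectation, integrate this tail bound over $\delta'\in[1/T,1/4]$, and use $\mathfrak R\le1$ on the remaining probability $1/T$. $\square$

## F Proof of the Lower Bounds (Theorem 3)

Choose $b\ge1$ with $\dot\mu(b-1)=v$. From $e^{-|z|}/4\le\dot\mu(z)\le e^{-|z|}$, we get $\frac12\log(1/v)\le b\le1+\log(1/v)$. We use actions and parameters of the form

$$x(y)=(1,y)/\sqrt2,\qquad\theta=\sqrt2\,(b,\vartheta),\qquad y,\vartheta\in\mathbb R^{d-1},\quad\|y\|,\|\vartheta\|\le1.$$

Then $\|\theta\|\le2b\le S$. The logits $b+y^\top\vartheta$ lie in $[b-1,b+1]$, where $\dot\mu\in[v/e^2,v]$.

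In the star-shaped case, we add all $ax(y)$ with $a\in[0,1]$. We count $ax(y)$ as a choice of $y$, with an arbitrary label for the origin. The logits are nonnegative, so recommending $ax(y)$ is never better than recommending $x(y)$.

The divergence between Bernoulli laws with logits $z,z'$ is at most $\frac12(z-z')^2\max_{[z,z']}\dot\mu$. So one choice of $y$ contributes divergence at most $\frac{\mathcal I}2(y^\top(\vartheta-\vartheta'))^2$. Here $\mathcal I=v$ in the first case. In the star-shaped case we take $\mathcal I=3/b^2$, because $\sup_{0\le a\le1}a^2\dot\mu(a(b-1))\le3/b^2$. In both cases $\mathcal I\ge v$. It suffices to prove the bounds $cv\sqrt{dk/(\mathcal IT)}$ and $cv\sqrt{r\log(1/\delta)/(\mathcal IT)}$ separately, and take the larger.

**The term $dk$.** Let $m=\min\{d-1,\lfloor\log_2K\rfloor\}$ and $q=\lfloor(d-1)/m\rfloor$. Then $m\ge k/2$ and $qm\ge d/4$. There are $q$ equally likely contexts, each with its own block of $m$ coordinates. A context offers all $y\in\{\pm m^{-1/2}\}^m$ supported on its block. Let $\vartheta$ be uniform on $\{\pm u\sqrt m\}^{qm}$, padded with zeros, where $u^2=q/(4\mathcal IT)$. The condition on $T$ ensures $\|\vartheta\|\le1$.

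A context occurs $T/q$ times in expectation. Flipping one sign of $\vartheta$ therefore changes the law of the interaction by divergence at most $2\mathcal Iu^2T/q=1/2$. By Pinsker's inequality, the returned policy gets each sign wrong with probability at least $1/4$.

The fraction $F$ of wrong signs thus has $\mathbb EF\ge1/4$, and so $\mathbb P(F\ge1/8)\ge1/7>\delta$. Since

$$\mathfrak R(\hat\pi)\ge2e^{-2}vumF\ge cF\,v\sqrt{dk/(\mathcal IT)},$$

the probability bound holds for some $\vartheta$, and so does the expectation bound.

**The term $r\log(1/\delta)$.** Use one context, with $y\in\{0,e_1,\dots,e_{r-1}\}$. Let $\vartheta=-u\sum_{i<r}e_i$, where $u^2=(r-1)\log(1/(5\delta))/(2\mathcal IT)$. Again $\|\vartheta\|\le1$.

Under $\vartheta$, some $e_i$ is chosen at most $T/(r-1)$ times in expectation. Flipping coordinate $i$ gives a parameter $\vartheta'$ at divergence at most $\log(1/(5\delta))$. For the recommendation $\hat y$, the Bretagnolle–Huber inequality gives

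$$\mathbb P_\vartheta(\hat y\ne0)+\mathbb P_{\vartheta'}(\hat y=0)\ge\tfrac52\delta.$$

One of these probabilities exceeds $\delta$. On the corresponding event, $\mathfrak R(\hat\pi)\ge e^{-2}vu\ge cv\sqrt{r\log(1/\delta)/(\mathcal IT)}$. $\square$

## G Technical Lemmas

**Lemma 7** (Standard Gaussian facts).

*(a) If $\Sigma\preceq\Sigma'$ and $f$ is convex, then $\mathbb Ef(\Sigma^{1/2}g)\le\mathbb Ef(\Sigma'^{1/2}g)$.*

*(b) Let $N$ be a seminorm, $V\succ0$, $p'\ge1$ and $\ell=\max_{\|z\|_V\le1}N(z)$. Then $\ell\le\sqrt{\pi/2}\,W_1(N,V)$, and $W_{p'}(N,V)$ is within universal constant factors of $W_1(N,V)+\sqrt{p'}\,\ell$. If $N\not\equiv0$ and $m$ is the median of $N(V^{-1/2}g)$, then $\mathbb E\exp(N(V^{-1/2}g)/m)\le C$.*

*(c) For a context $s$ and a $d\times d$ matrix $A$, let $Z=\sup|g^\top Ax|/\|Ax\|$ over $x\in\mathcal X(s)$ with $Ax\neq0$, and let $Z=0$ if there is no such $x$. Then $\mathbb EZ^4\le Ck^2$.*

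*Proof.* For (a), add an independent $\mathcal N(0,\Sigma'-\Sigma)$ vector and apply Jensen's inequality. For (b), the map $g\mapsto N(V^{-1/2}g)$ is $\ell$-Lipschitz and dominates $\ell|u^\top g|$ for some unit vector $u$. Domination gives the lower bounds and $m\ge\ell/2$. Gaussian concentration around the mean and the median gives the upper bounds. For (c), use $Z\le\|g\|$ and $\mathbb P(Z>t)\le2Ke^{-t^2/2}$. $\square$

**Lemma 8.** *Let $\xi_t$ be independent centered Bernoulli variables with variances $v_t$. Suppose that $\sum_tv_ta_ta_t^\top\preceq H^{-1}$, $\|a_t\|^2_H\le1/L$ and $d\le e^L$. Then, for every seminorm $N$ and $1\le p'\le2L$,*

$$\Big\|N\Big(\sum_ta_t\xi_t\Big)\Big\|_{p'}\le C\,W_{p'}(N,H).$$

*Proof.* After a change of variables, $H=I$. The difference between $\xi_t$ and an independent copy has the law of $B_t\operatorname{sign}(g_t)$, where $B_t\sim\mathrm{Ber}(2v_t)$ and $g_t\sim\mathcal N(0,1)$ are independent. Let $\Lambda=\lambda_{\max}(\sum_tB_ta_ta_t^\top)$. Two applications of Jensen's inequality, followed by Lemma 7(a) given $(B_t)$, yield

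$$\Big\|N\Big(\sum_ta_t\xi_t\Big)\Big\|_{p'}\le\sqrt{\tfrac\pi2}\,\Big\|N\Big(\sum_ta_tB_tg_t\Big)\Big\|_{p'}\le\sqrt{\tfrac\pi2}\,\|\sqrt\Lambda\|_{p'}\,\|N(g)\|_{p'}.$$

We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $d\times d$ matrices of norm at most $b$, whose expected sum has norm at most $m$, it states that the sum has norm at least $t\ge em$ with probability at most $d(em/t)^{t/b}$.

Here $b=1/L$ and $m=2$, so $\mathbb P(\Lambda\ge15+u)\le e^{-Lu}$ for all $u\ge0$. Hence $\|\Lambda\|_{p'}\le15+p'/L\le17$. $\square$
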